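# Learning to Search Nearly as Well as the Best Path-Based Policy in Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Node selection and pruning policies for branch-and-bound are often learned from solved instances, with no guarantee of matching the best policy in the class. We give such a guarantee when the tree is fixed by the instance and policies judge each node from its root path. The loss is the number of expansions needed to reach the optimum, plus a penalty for missing it. For any such class and any distribution, polynomially many calls to a classification oracle give a search within a factor $1+\varepsilon$ of the best policy, up to a standard sampling error. For linear policies with a fixed number of features, this takes polynomial time and needs no oracle. In contrast, finding a single good linear policy takes exponentially many expansions even with two features. For a finite class, when each optimum is revealed after the search, an online version has overhead logarithmic in the size of the class. The results rest on one new search rule, in which a committee vetoes the unusual decisions of a random member.

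## 1 Introduction

Branch-and-bound (B&B) explores a tree of subproblems, and the time it needs to reach the optimum depends heavily on the order of exploration. He, Daumé and Eisner [1] proposed learning this order from solved instances. They train a ranker to select nodes and a classifier to prune them, and they bound the tree size when both err at fixed rates of at most $1/2$. This leaves the basic learning question open: *if the class contains a good search policy, can we learn to search as well as it does?*

Few instances are needed in principle [2, 3, 4]. The difficulty is that we learn the cost of a policy by running it, and policies with two parameters can already grow exponentially many different trees. We show that these trees need not be grown.

- **A nearly lossless reduction.** Polynomially many calls to a weighted classification oracle give expected loss within $1+\varepsilon$ of the best policy, up to sampling error (Theorem 1). No policy has to imitate the optimal path accurately, and errors may be arbitrarily correlated.

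- **Polynomial time for linear policies.** With a fixed number of features, the whole method runs in time polynomial in the depth, the miss penalty and $1/\varepsilon$ (Corollary 1). A learner that returns one linear policy, as the method of [1] does, needs exponentially many expansions for the same guarantee (Theorem 3).

- **No regret without running the policies.** Take a finite class $\Pi$ of selection policies and any $K$ instances. Search each once with a limit of $B$ nodes, and then learn its optimal path. The regret is $\tilde O(B^{3/2}\sqrt{K\ln|\Pi|})$ expansions (Theorem 2), which is optimal up to $\tilde O(\sqrt B)$.

An example conveys the idea. Suppose each policy wanders into a dead region of its own before turning to the optimum, and one policy's region happens to be tiny. Finding that policy means trying them all. Yet almost all policies agree that the optimal node comes before any *given* region. We therefore follow a random policy and forbid it to act on comparisons that few others share. The nodes it still expands are common to many policies, so they tell us about many policies at once.

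All our upper bounds assume that the tree does not depend on the search order and that the competing policies are *path-based*. This excludes the tree-wide features used in [1]. Like the analysis there, it also ignores fathoming by incumbents. Some such restriction is necessary: with polynomially many expansions, no learner can compete with policies that exploit incumbents (Theorem 4).

## 2 The Branch-and-Bound Framework: Path-Based Policies

An instance $Q$ is a rooted tree of depth at most $D\ge1$, with at most two children per node, features $\phi(v)$ at each node, and a designated optimal leaf $x$. We call $x$ and its ancestors *optimal nodes*. A search starts with the root on its queue. *Expanding* a queued node replaces it by its children and reveals their features. This is the only access to the tree, except that a *solved* instance also supplies the path to $x$ with its features. Until $x$ is expanded, exactly one queued node is optimal, unless the search has discarded it.

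A *path-based policy* $\pi$ consists of a score and a pruning test, both functions of a node's root path and the features on it. The policy pops the highest-scoring node, breaking ties by preorder (leftmost first). It discards the node if the test says so, and expands it otherwise. The root is never pruned. Depth-first and best-bound search are examples, as is any learned model of node and branching features computed along the path.

Run $\pi$ until its queue is empty. Let $t_\pi(v)$ be the step at which it expands $v$, or $\infty$ if it never does. We say that $\pi$ *keeps* $v$ if $t_\pi(v)<\infty$, and write
$$v\preceq_\pi u\quad\Longleftrightarrow\quad t_\pi(v)<\infty\ \text{ and }\ t_\pi(v)\le t_\pi(u).$$

This relation can be decided from the two root paths alone. That is clear if either node is not kept, or if one is an ancestor of the other. Otherwise, consider the two branches below their last common ancestor. Suppose their lowest-priority node is on the branch to $u$. It cannot be popped while the branch to $v$ has a node on the queue, so $v$ comes first.

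The *loss* of a search is its number of expansions up to and including $x$. If it stops without expanding $x$, the loss is its number of expansions plus $\lambda$. The search need not recognize $x$. For a policy,
$$\ell(\pi,Q)=|S_\pi|+\lambda\,\mathbf 1[\pi\text{ does not keep }x],\qquad S_\pi=\{v: v\preceq_\pi x\}.$$
The set $S_\pi$ contains the root and is closed under taking ancestors. For a class $\Pi$ and a distribution over instances, let $\mathrm{OPT}=\inf_{\pi\in\Pi}\mathbb E\,\ell(\pi,Q)$.

We treat two settings together.

- **(P) Selection and pruning.** The user chooses a penalty $\lambda\ge1$. Policies may prune, and the learner may stop at any time.
- **(S) Selection only.** No policy prunes, $\lambda=0$, and the user chooses a node limit $B$. The learner must continue until it has expanded $x$ or $B$ nodes.

In both settings, the policies in $\Pi$ are charged their full loss, without a node limit.

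## 3 Learning a Committee of Control Policies

A *committee* is a finitely supported distribution $\mu$ on $\Pi$. Its support for expanding $v$ no later than $u$ is
$$q(v,u)=\mu\{\sigma: v\preceq_\sigma u\}.$$
This can be computed for any two nodes already seen, without further expansions.

**Veto search.** One random member leads the search. A node is passed over whenever taking it would rely on a comparison with too little support.

> **Algorithm 1: Veto search with committee $\mu$**
>
> 1. Draw a leader $\pi\sim\mu$. Independently draw $\tau$, with $1/\tau$ uniform on $[1/\beta,1/\gamma]$.
> 2. Repeat at most $B$ times:
>    - Call a queued node $v$ *eligible* if $\pi$ keeps $v$ and $q(v,u)>\tau$ for every queued $u$ with $v\preceq_\pi u$.
>    - If no node is eligible, stop. Otherwise expand the eligible node that comes first under $\preceq_\pi$.
>
> Nodes that are not expanded stay on the queue, even if $\pi$ would prune them.

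**Parameters.** Given $\varepsilon\in(0,1]$, put $\delta=\varepsilon/8$. In setting (P), take $B=\lceil\lambda/\delta\rceil$. In both settings, $H=B+\lambda$ bounds the loss of Algorithm 1. Set
$$\beta=\begin{cases}\delta\lambda/(2H)&\text{in (P)},\\ 1/4&\text{in (S)},\end{cases}\qquad r=\frac{\delta}{2H\ln(H/\delta)},\qquad \gamma=r\beta .$$
Thus $1/\gamma$ is $\tilde O(\lambda/\varepsilon^4)$ in (P) and $\tilde O(B/\varepsilon)$ in (S). Throughout, $\tilde O$ hides logarithms of $B$, $\lambda$, $K$ and $1/\varepsilon$.

**Oracle.** Take solved instances $Q_1,\dots,Q_n$ with optimal leaves $x_j$, and a set $X_j$ of nodes already seen in each. An *$\alpha$-approximate oracle* returns a policy that minimizes, within a factor $\alpha\ge1$,
$$\mathrm{Err}(\pi)=\sum_{j=1}^n\Big(\big|\{v\in X_j: v\preceq_\pi x_j\}\big|+\lambda\,\mathbf 1[\pi\text{ does not keep }x_j]\Big).$$

This is weighted binary classification with the hypotheses $(v,u)\mapsto\mathbf 1[v\preceq_\pi u]$. Each $(v,x_j)$ is a negative example of weight 1, and each $(x_j,x_j)$ is a positive example of weight $\lambda$. The oracle expands no nodes.

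Without pruning, this is pairwise ranking in which two branches are compared by their lowest scores. If scores also never increase along a path, it is ordinary pairwise ranking of node scores.

**Training.** We never run a newly trained policy to completion. We only grow each training tree by one level, below the nodes that the policy places no later than the optimum.

> **Algorithm 2: Committee learning**
>
> 1. Set $X_j=\{\text{root of }Q_j\}$ for every $j$, and $M=\lceil D/\gamma\rceil$.
> 2. For $m=1,\dots,M$:
>    - Obtain $\pi_m$ from the oracle, using the current sets $X_j$.
>    - For every $j$, take the unexpanded nodes $v$ now in $X_j$ with $v\preceq_{\pi_m}x_j$. Expand them and add their children to $X_j$.
> 3. Return the uniform distribution on $\pi_1,\dots,\pi_M$.

## 4 Analysis

Let $\Gamma(n)$ be the largest number of distinct tuples of relations $\preceq_\pi$ that $\Pi$ induces on $n$ instances. In particular, $\Gamma(n)\le|\Pi|$.

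**Theorem 1.** *In either setting, let $\Pi$ be any class of path-based policies. Run Algorithm 2 with an $\alpha$-approximate oracle on $n$ independent solved instances from any distribution. On a fresh instance, veto search with the resulting committee has expected loss at most*
$$\alpha(1+\varepsilon)\,\mathrm{OPT}+2H\sqrt{\frac{2M\ln\Gamma(n)}{n}},$$
*where the expectation includes the training sample. The number $M$ of oracle calls is $\tilde O(D\lambda/\varepsilon^4)$ in (P) and $\tilde O(DB/\varepsilon)$ in (S). Training makes at most $\alpha Mn\,\mathrm{OPT}$ expansions in expectation.*

A *linear policy* on features $\phi(v)\in\mathbb R^p$ has score $\mathbf w^\top\phi(v)$ and prunes $v$ when $\mathbf w'^\top\phi(v)+b<0$.

**Corollary 1.** *Fix $p$, and let $\Pi$ be the linear policies on rational features in setting (P). For any distribution, expected loss at most $(1+\varepsilon)\mathrm{OPT}$ is attainable from $\mathrm{poly}(D,\lambda,1/\varepsilon)$ solved instances. Counting an expansion as one step, training and search take time polynomial in $D$, $\lambda$, $1/\varepsilon$ and the bit length of the inputs.*

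**Theorem 2.** *In either setting, let $\Pi$ be a finite class of at least two path-based policies. Instances $Q_1,\dots,Q_K$ from an arbitrary fixed sequence are searched once each, and the optimal path is revealed after each search. There is an online choice of committees for which veto search has expected total loss at most*
$$(1+\varepsilon)\min_{\pi\in\Pi}\sum_{k=1}^K\ell(\pi,Q_k)+\frac H\gamma\ln|\Pi| .$$
*In setting (S), a suitable $\varepsilon$ gives expected regret $\tilde O\big(B^{3/2}\sqrt{K\ln|\Pi|}\big)$.*

The online learner stores one weight per policy. Its overhead in expansions is logarithmic in $|\Pi|$, but its bookkeeping is linear in $|\Pi|$.

The proofs share one accounting scheme. Fix an instance. An *item* is either a node or the symbol $\bot$, which stands for missing the optimum. Nodes have price $a_v=1$, and $a_\bot=\lambda$. A policy $\sigma$ *uses* the nodes of $S_\sigma$, and it uses $\bot$ if it does not keep $x$. Its loss is the total price of the items it uses.

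Let $q(i)$ be the weight under $\mu$ of the policies that use item $i$, so that $q(v)=q(v,x)$. Following a random member without vetoes would cost $\sum_i a_iq(i)$. The first lemma says that vetoes subtract $\gamma$ from every $q(i)$, at the price of a factor $1+\varepsilon$.

**Lemma 1.** *For any instance and committee, the loss of each run of veto search can be split into charges $c_i\ge0$ on items with the following properties.*

*(a) The charges are computable from the run and the optimal path. If $c_i>0$, then $q(i)>\gamma$, and $i$ is $\bot$ or a node seen in the run.*

*(b) For every item, $\mathbb E\,c_i\le(1+\varepsilon)\,a_i\,(q(i)-\gamma)_+$.*

The second lemma says that training controls this reduced cost, although it sees only a small part of each tree. Write $\mathrm{Err}_m$ for the oracle's objective in round $m$, and $q_j$ for the function $q$ on $Q_j$.

**Lemma 2.** *For any policies $\pi_1,\dots,\pi_M$ chosen in Algorithm 2, the returned committee satisfies*
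$$\sum_{j=1}^n\sum_i a_i\,(q_j(i)-\gamma)_+\le\frac1M\sum_{m=1}^M\mathrm{Err}_m(\pi_m).$$

The lemmas are proved in Appendix A, and Corollary 1 in Appendix B.

**Proof of Theorem 1.** Let $\ell(\mu,Q)$ be the expected loss of veto search on $Q$. The two lemmas give
$$\sum_j\ell(\mu,Q_j)\le\frac{1+\varepsilon}{M}\sum_m\mathrm{Err}_m(\pi_m).\tag{1}$$
This holds however the $\pi_m$ were chosen, so it also certifies the training loss of a heuristic learner.

Let $\Lambda=\min_\pi\sum_j\ell(\pi,Q_j)$, and note that $\mathbb E\Lambda\le n\,\mathrm{OPT}$. Since $\mathrm{Err}_m(\pi)$ counts only some of the items that $\pi$ uses, the oracle ensures $\mathrm{Err}_m(\pi_m)\le\alpha\Lambda$. The mean training loss therefore has expectation at most $\alpha(1+\varepsilon)\mathrm{OPT}$. Every node expanded in round $m$ is counted in $\mathrm{Err}_m(\pi_m)$, which gives the bound on training expansions.

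For generalization we use symmetrization and Massart's lemma [21, Chapter 26]. Suppose a class of $[0,H]$-valued functions takes at most $G$ value vectors on any $n$ points. Then the largest excess of a true mean over its sample mean has expectation at most $2H\sqrt{2\ln G/n}$. The value $\ell(\mu,Q)$ depends on the committee only through the relations that its $M$ members induce on $Q$. Hence we may take $G=\Gamma(n)^M$. ∎

**Proof of Theorem 2.** Give every policy initial weight 1. In round $k$, run veto search with the normalized weights as the committee, and let $L_k=\sum_ic_i\le H$ be its loss. Once the optimal path is known, multiply the weight of each $\sigma$ by
$$m_k(\sigma)=1-\sum_{i\text{ used by }\sigma}\frac{c_i}{H}\cdot\frac{\gamma}{q(i)} .$$
Only items with $c_i>0$ enter the sum. By Lemma 1(a), this needs no expansions, and $m_k(\sigma)>0$.

Item $i$ is used by a fraction $q(i)$ of the weight, so the total weight is multiplied by exactly $1-\gamma L_k/H$. The final total is at least the final weight of any one policy $\sigma$. Therefore
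$$\frac\gamma H\sum_kL_k\le\ln|\Pi|-\sum_k\ln m_k(\sigma).\tag{2}$$

The function $y\mapsto-\ln(1-y)$ is convex, vanishes at 0, and is at most $y/(1-y)$. The coefficients $c_i/H$ sum to at most 1. Thus
$$-\ln m_k(\sigma)\le\frac\gamma H\sum_{i\text{ used by }\sigma}\frac{c_i}{q(i)-\gamma}.$$
By Lemma 1(b), the expectation of the right side given the past is at most $(\gamma/H)(1+\varepsilon)\ell(\sigma,Q_k)$. Taking expectations in (2) proves the first claim.

In setting (S), the learner's total loss is at most $BK$. We may therefore assume that the best policy's total is also at most $BK$, and that $K\ge B\ln|\Pi|$, since otherwise the regret bound is immediate. The regret is then at most $\varepsilon BK+\tilde O(B^2\ln|\Pi|/\varepsilon)$. Take $\varepsilon=\sqrt{B\ln|\Pi|/K}$. ∎

## 5 Lower Bounds

**A single policy is not enough.** The guarantee of Corollary 1 is out of reach for a learner that must return a member of the class.

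**Theorem 3.** *Let $d\ge1$. Consider any learner that makes at most $T$ expansions and outputs one linear policy. There is a solved instance with $p=2$ and $D=2d+5$ on which some linear policy has loss $d+7$, while the learner's output has loss at least $\min\{\lambda,2^d\}$ with probability at least $1-(T+1)2^{-d}$.*

*Proof.* Define the *arc tree* as the complete binary tree of depth $d$ whose nodes are the closed dyadic subintervals of $[0,2\pi]$. Its root has feature $0$. If an interval has midpoint $m$, its upper half has feature $(-\sin m,\cos m)$ and its lower half has the opposite feature. A vector $\mathbf w$ at angle $\theta$ gives these two children the scores $\pm\|\mathbf w\|\sin(\theta-m)$.

If $\theta$ lies in a bottom interval, the path to that interval has nonnegative scores. If $\theta$ lies in its interior, all siblings of that path also have negative scores.

In the instance, the root is followed by a chain of four nodes with features $(\pm2,0)$ and $(0,\pm2)$. The last has the arc tree as its left child, and $x$, with feature $0$, as its right child. One uniformly random bottom interval is *secret* and has no children. Every other bottom interval is the root of a complete binary tree of depth $d$, whose other nodes have feature $0$.

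A policy that never prunes and points into the interior of the secret interval has loss $d+7$. A policy that prunes a chain node has loss at least $\lambda$. A policy that keeps all four chain nodes keeps everything, because their convex hull contains the unit disc. Unless it points into the interior of the secret interval, it has a path of nonnegative scores to a non-secret bottom interval. (This includes $\mathbf w=0$.) It then expands more than $2^d$ nodes before $x$.

Fix the learner's randomness and run it on the tree with no secret. It expands at most $T$ bottom intervals, and its output points into the interior of at most one. Unless the secret is among these $T+1$ intervals, the real run is identical and its output is bad. Averaging over the secret gives the instance. ∎

**Incumbents cannot be matched.** Now allow policies to discard any node whose lower bound exceeds the best solution value found so far. Bounds are visible on the queue, and a leaf's feasibility and value are revealed when it is expanded.

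**Theorem 4.** *Let $d\ge1$, and consider any learner that makes at most $T$ expansions in training and testing together. There is a distribution with $D=d+1$ on which a linear policy with fathoming always reaches $x$ in $2d+3$ expansions, while the learner reaches the optimum of the test instance with probability at most $T2^{-d}$.*

*Proof.* The root's left child is an arc tree with all bounds 0. Its right child is a complete binary tree of depth $d$ with zero features. Number the leaves of the right tree $2^d,\dots,1$ from left to right, and let each node's bound be the smallest number in its subtree.

In each instance, an independent uniform leaf $J$ of the right tree is feasible with value $J$. A secret leaf of the arc tree, common to all instances, is feasible with value $J+\frac12$. All other leaves are infeasible.

A policy pointing into the secret interval first obtains the incumbent $J+\frac12$. In the right tree it then fathoms every subtree to the left of $J$ and descends directly to $J$.

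Draw the secret uniformly. Consider the learner's run when both the secret leaf and the test optimum are reported infeasible. This run is independent of their positions, so it expands one of them with probability at most $T2^{-d}$. The real run agrees with it until that happens. Averaging over the secret gives the distribution. ∎

**The regret is nearly optimal.** The usual lower bound for prediction with experts embeds in search.

**Theorem 5.** *In setting (S), let $B\ge3$ be odd and let $h$ divide $K$. There is a class of $2^h$ path-based policies against which every learner has expected regret at least $(B-1)\sqrt{Kh}/7$ on some sequence.*

*Proof.* Write $B=2L+1$. Each instance is a root with two chains of $L$ nodes, and $x$ is the end of a uniformly random chain. Divide the rounds into $h$ equal blocks. Features reveal only the block and the side. A policy chooses, for each block, which chain to finish first.

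Any learner has expected loss at least $1+3L/2$ per round. Within a block, the better choice gains $(L/2)|Z|$ over this rate, where $Z$ is a sum of $K/h$ independent signs. By Hölder's inequality,
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{K/(3h)}.$$
Summing over blocks gives $(B-1)\sqrt{Kh/48}$. ∎

## 6 Related Work

The method of [1] uses DAgger [5], and later work on node selection refines the training data or the model [6, 7]. DAgger's guarantee concerns imitation loss on the learner's own states. LOLS [8] can improve on its teacher, with a guarantee of local optimality. Cheng and Basu [9] show that accurate local imitation need not control tree size for branching and cut selection. In heuristic search, ranking conditions characterize heuristics that waste no expansions [10], and Levin tree search with context models minimizes a convex upper bound on search time [11]. None of these results competes with the actual search cost of the best policy in an arbitrary class.

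That benchmark is standard in algorithm configuration. Balcan et al. [2, 3, 4] bound the sample complexity of tuning tree search, including node selection, and [4] uses path-wise scoring rules like ours. Their bounds apply to parameters once they are found, and the optimizer of [2] enumerates the distinct search trees. Black-box configuration takes time linear in the number of configurations [12]. Semi-bandit tuning has regret that grows polynomially with the number of parameter regions [13]. Theorem 3 shows that such costs are unavoidable if a single configuration must be returned. To our knowledge, Theorems 1 and 2 are the first to avoid them for node selection while remaining within $1+\varepsilon$ of the best policy.

Several ingredients come from earlier work. Weighted votes on pairwise preferences appear in [14]. Our online update is Prod [15] with importance weighting [16]. Suppressing low-probability actions is a known route to small-loss bandit bounds [17, 18, 19], where the bounds grow polynomially with the number of actions or the independence number of a feedback graph. Algorithm 2 is related to constraint generation in structured prediction [20]. The difficulty specific to search is that the set of rarely used nodes depends on the unknown optimum. The pairwise veto and Lemma 1 address this, and Lemma 2 shows that growing the trees one level per round is enough.

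## 7 Conclusion

On fixed trees, solved instances and a classification oracle suffice to search almost as well as the best path-based policy. This holds even when identifying that policy would take exponentially many expansions. The polynomials are large, and we make no claim about practical speed. We leave open the $\sqrt B$ gap between Theorems 2 and 5, and whether one can compete with policies whose own cost is capped by a node limit.

## Appendix A: Proofs of the Lemmas

### Proof of Lemma 1

**The threshold.** For $s\in[\gamma,\beta]$ we have $\Pr(\tau<s)=(1-\gamma/s)/(1-r)$. For $s\ge\beta$ we have $s(1-r)\le s-\gamma$. Hence, for all $s\in[0,1]$,
$$s\Pr(\tau<s)\le\frac{(s-\gamma)_+}{1-r}.\tag{3}$$

Put $y=H/\delta\ge8$, so that $r=1/(2y\ln y)\le\delta/4$. Since $2\ln y\le y$, we have $r\ln(1/r)\le1/y$. Integration gives $\mathbb E\tau=\beta r\ln(1/r)/(1-r)$. Consequently, for every $s>\beta$,
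$$H\,\mathbb E\tau\le\frac{\delta\beta}{1-r}\le\frac{\delta\,(s-\gamma)}{(1-r)^2}.\tag{4}$$

Consider the iterations of Algorithm 1 up to the expansion of $x$, including a last one that finds no eligible node. In each, let $z$ be the optimal node on the queue. Call the iteration *bad* if the leader $\pi$ keeps $z$ but $z$ is not eligible.

**Runs with no bad iteration.** Suppose $v$ is expanded. Either $z$ is eligible or $\pi$ does not keep $z$, and in both cases $v\preceq_\pi z$. Since $v$ is eligible, $q(v,z)>\tau$. For every policy $\sigma$, $v\preceq_\sigma z$ implies $v\preceq_\sigma x$. Therefore
$$\pi\text{ uses }v\qquad\text{and}\qquad q(v)>\tau.\tag{5}$$

Assign the charges as follows.

- If the run reaches $x$, charge 1 to each expanded node.
- If it makes $B$ expansions without reaching $x$, charge $H/B$ to each expanded node.
- Otherwise it stopped with no eligible node. Then $\pi$ does not keep $z$, so $\pi$ uses $\bot$. Charge 1 to each expanded node. Charge the penalty $\lambda$ to $\bot$ if $q(\bot)>\tau$, and to the root otherwise.

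The leader and $\tau$ are independent, and $1\le H/B\le1+\delta$. By (3) and (5), the expected charge to a node $v$ for its own expansion is at most $(1+\delta)(q(v)-\gamma)_+/(1-r)$. In the same way, the expected penalty charged to $\bot$ is at most $\lambda(q(\bot)-\gamma)_+/(1-r)$.

The penalty goes to the root with probability at most $q(\bot)\Pr(\tau\ge q(\bot))\le\mathbb E\tau$. This adds at most $H\,\mathbb E\tau$ to the root's expected charge. Note that $q(\mathrm{root})=1>\beta$.

**Runs with a bad iteration.** Take the first bad iteration and its optimal node $z$. Choose the leftmost queued $u$ with
$$z\preceq_\pi u\qquad\text{and}\qquad q(z,u)\le\tau.\tag{6}$$
The whole loss, which is at most $H$, is charged to one item.

*Case 1: $q(z,z)>2\beta$.* Charge $u$. If a policy $\sigma$ keeps $z$ and $z\not\preceq_\sigma u$, then $t_\sigma(u)<t_\sigma(z)\le t_\sigma(x)$, so $\sigma$ uses $u$. Hence
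$$q(u)\ge q(z,z)-q(z,u)>2\beta-\tau\ge\beta .$$

To bound the probability of this charge, fix a node $u$ and a value of $\tau$. The sets $\{\sigma:z\preceq_\sigma u\}$ shrink as $z$ moves down the optimal path. The union of those with weight at most $\tau$ therefore also has weight at most $\tau$. By (6), the leader must lie in this union. So the expected charge to $u$ from this case is at most $H\,\mathbb E\tau$, and it is zero unless $q(u)>\beta$.

*Case 2: $q(z,z)\le2\beta$.* Charge $\bot$. This cannot happen in setting (S), where $q(z,z)=1$.

In setting (P), the sets $\{\sigma:\sigma\text{ keeps }z\}$ are also nested along the optimal path. The leader lies in one of weight at most $2\beta$, which has probability at most $2\beta$. A policy that does not keep $z$ uses $\bot$, so this case is possible only if $q(\bot)-\gamma\ge1-3\beta\ge\frac12$. When it is possible, the expected charge is at most
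$$2\beta H=\delta\lambda\le2\delta\lambda\,(q(\bot)-\gamma).$$

**Adding up.** Every charged item has $q(i)>\gamma$. The charges depend only on $\tau$ and on comparisons among seen nodes and optimal nodes. This proves (a).

Apart from the charge for its own expansion, a node $v$ receives at most $2H\,\mathbb E\tau$ in expectation, and only if $q(v)>\beta$. Using (4) for nodes, and the two bounds above for $\bot$, every item satisfies
$$\mathbb E\,c_i\le\frac{1+3\delta}{(1-r)^2}\,a_i\,(q(i)-\gamma)_+ .$$
Finally, $(1-r)^{-2}\le(1-\delta/2)^{-1}\le1+\delta$, and $(1+3\delta)(1+\delta)\le1+8\delta=1+\varepsilon$. This proves (b). ∎

### Proof of Lemma 2

Fix $Q_j$ and any node $v$ of its tree. The set $X_j$ always contains the root and is closed under ancestors.

Suppose $\pi_m$ uses $v$, but $v\notin X_j$ at the start of round $m$. Then $\pi_m$ also uses the deepest ancestor of $v$ in $X_j$. That ancestor is unexpanded, since its child toward $v$ is not in $X_j$. Round $m$ therefore expands it, and $X_j$ moves one level closer to $v$. This can happen in at most $D$ rounds.

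In every other round in which $\pi_m$ uses $v$, the node contributes 1 to $\mathrm{Err}_m(\pi_m)$. Its total contribution is thus at least
$$(Mq_j(v)-D)_+\ge M\,(q_j(v)-\gamma)_+ .$$
The item $\bot$ contributes exactly $M\lambda\,q_j(\bot)$. Sum over items and instances, and divide by $M$. ∎

## Appendix B: Proof of Corollary 1

A family of $s$ linear forms on $\mathbb R^k$ has at most $(2s+1)^k$ sign patterns in $\{-,0,+\}^s$. This follows from the recursion $f(s,k)\le f(s-1,k)+2f(s-1,k-1)$ for the maximum number of patterns. For fixed $k$, the patterns and a witness for each can be listed in polynomial time, by adding one form at a time and testing feasibility with linear programming.

**Samples.** On $n$ instances, the relations of a linear policy are determined by the signs of the forms $\mathbf w^\top(\phi(u)-\phi(v))$ and $\mathbf w'^\top\phi(v)+b$, with $u$ and $v$ in the same tree. There are at most $n4^{D+1}$ forms of each kind. Hence $\ln\Gamma(n)=O(p(D+\ln n))$.

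Apply Theorem 1 with $\alpha=1$ and accuracy $\varepsilon/2$. A polynomial $n$ makes the sampling term at most $\varepsilon/2$. Since $\mathrm{OPT}\ge1$, the expected loss is at most $(1+\varepsilon)\mathrm{OPT}$.

**Time.** The class contains the policy that prunes everything below the root, so $\Lambda\le n(1+\lambda)$. Training therefore makes at most $Mn(1+\lambda)$ expansions on every sample.

The oracle's objective depends only on the signs of the forms above for nodes in the sets $X_j$ or on the optimal paths. There are polynomially many such forms. Listing their sign patterns and evaluating $\mathrm{Err}$ on each gives an exact polynomial-time oracle.

Finally, veto search has at most $B$ iterations. Each compares at most $(B+1)^2$ pairs of paths under $M$ policies. The threshold matters only through $\lfloor M\tau\rfloor$, so drawing it is a choice among at most $M$ values. ∎
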